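# Forecasting the Gain of Post-Training: When Fewer Labels Than Training Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-tuning a classifier on a $d$-dimensional embedding takes order $d$ labels. We ask whether its gain, in log-loss and in expected utility across decision thresholds, can be forecast from fewer. With no model for the labels, the covariance $\Sigma$ of the embedding separates two regimes. If $\Sigma\preceq I$, then $o(d)$ labels suffice for any fixed accuracy, with no condition on the tails. This follows from a general subsampling theorem: on any dataset with a bounded normalized Gram matrix, the outcome of a fixed first-order procedure, convex or not, can be recovered from a vanishing fraction of the records. The saving can be extremely small. For every $k$, some fixed accuracy requires $d/\log^{(k)}d$ labels, where $\log^{(k)}$ is the $k$-fold logarithm. If only $\operatorname{tr}\Sigma\le d$, there is no saving: order $d$ labels are needed to tell almost perfect fine-tuning from almost useless fine-tuning. Both lower bounds hold with unlimited unlabeled data and a calibrated initial classifier.

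## 1 Introduction

A team that deploys a pre-trained classifier on a new population has to choose how much to spend on adapting it. Recalibration fits a curve in one variable and needs few labels. Fine-tuning can improve decisions further, but its label cost grows with the dimension of the embedding. The team would like to know the benefit before paying for the labels.

Perez-Lebel et al. (2025) give this choice a decision-theoretic form. They split the regret of a classifier into a calibration part and a grouping part, and bound the latter through the grouping loss. In their experiments, the resulting estimates correlate with the gain of fine-tuning, and they propose using them to decide on post-training in advance. Such a procedure rests on a premise: *that forecasting the gain of post-training is cheaper than obtaining it*.

For label cost, this premise has been established in special models. Kong and Valiant (2018) prove it for least squares, and for classification with Gaussian features and logistic labels. They leave general losses and model classes open, and expect strong results for classification to require stringent assumptions on the features and labels.

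**This work** We determine whether the premise holds under the two basic second-moment conditions, for arbitrary labels. Our contributions are:

- We prove a subsampling theorem for first-order procedures. It holds on every fixed dataset with a bounded normalized Gram matrix and needs no convexity.
- We deduce that $o(d)$ labels forecast the gain of fine-tuning when the covariance is bounded, as it is after whitening. The result covers multiclass heads.
- We show that this saving is not bounded below by any iterated logarithm that works for all accuracies.
- We show that the premise fails when only the norm of the embedding is bounded. Training and then evaluating is label-optimal there, up to a constant factor.

| Embedding | Labels to fine-tune | Labels to forecast the gain |
|---|---|---|
| $\Sigma\preceq I$ | $\Theta(d)$ | $o(d)$, but at least $d/\log^{(k)}d$ at some accuracy $\varepsilon_k$ |
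| $\operatorname{tr}\Sigma\le d$ | $\Theta(d)$ | $\Theta(d)$ |

## 2 Background

### 2.1 Related work

**Estimating learnability** With isotropic Gaussian features, the residual variance of a linear model can be estimated from order $\sqrt d$ examples (Dicker, 2014; Verzelen and Gassiat, 2018). The closest work to ours is Kong and Valiant (2018). They obtain polynomial savings for least squares, with either arbitrary labels or unknown covariance, and for the Gaussian logistic model. They also prove a linear lower bound for least squares when the covariance is unknown and neither it nor the coefficients are constrained. Our linear lower bound has a known marginal, bounded features and a fixed penalty. Chen et al. (2024) treat well-specified generalized linear models under Gaussian designs or universality conditions. Balcan et al. (2012) and Blum and Hu (2018) study related questions with actively chosen labels.

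**Extrapolating from a subsample** For distributions on $d$ symbols, entropy and related properties can be estimated from $d/\log d$ draws (Valiant and Valiant, 2011). Species counts can be extrapolated by a logarithmic factor (Orlitsky et al., 2016), and covariance spectra can be estimated from $o(d)$ examples (Kong and Valiant, 2017). We borrow a standard device from functional estimation: localize with a pilot estimate, then estimate a polynomial approximation without bias (Lepski et al., 1999; Cai and Low, 2011). Our contribution is to make this device compose through any fixed number of nonlinear layers. The procedures we treat resemble the general first-order methods of Celentano et al. (2020), but our matrices need not be random.

**Tools for lower bounds** Our first lower bound uses Stieltjes-type functions with vanishing moments and moment matching along hidden directions (Diakonikolas et al., 2017). It controls posterior overlaps by truncated second moments, in the spirit of Banks et al. (2018) and Niles-Weed and Zadik (2020). The second combines concatenated codes (Forney, 1966), secret sharing (Shamir, 1979) and the local consistency constraints of linear-programming decoding (Feldman et al., 2005).

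### 2.2 Gain of post-training: definitions and notations

**Fine-tuning** Let $X\in\mathbb R^d$ be an embedding, $Y\in\{0,1\}$ a label and $f:\mathbb R^d\to(0,1)$ a known classifier. Write $\sigma$ for the sigmoid, $s=\sigma^{-1}(f(X))$ and $\ell(z,y)=\log(1+e^z)-yz$. A penalty $\lambda>0$ is fixed throughout. Fine-tuning the last layer on unlimited data gives
$$
w_\lambda=\arg\max_w\Big\{\Delta(w)-\tfrac\lambda2\|w\|^2\Big\},\qquad
\Delta(w)=\mathbb E\big[\ell(s,Y)-\ell(s+\langle w,X\rangle,Y)\big],
$$
and the classifier $f_\lambda(X)=\sigma(s+\langle w_\lambda,X\rangle)$.

**Gains** The log-loss gain is $\Delta=\Delta(w_\lambda)$. The decision gain at threshold $t$ is
$$
G(t)=\mathbb E\big[(\mathbf 1_{f_\lambda(X)\ge t}-\mathbf 1_{f(X)\ge t})(Y-t)\big].
$$
Up to the scale of the utilities, $G(t)$ is the regret that fine-tuning removes for a decision-maker with optimal threshold $t$ (Perez-Lebel et al., 2025). If $f$ is calibrated, that regret is all grouping regret. Integrating in $t$ gives
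$$
\Delta=\int_0^1\frac{G(t)}{t(1-t)}\,dt,\qquad
\int_0^1G=\frac{\mathrm{Brier}(f)-\mathrm{Brier}(f_\lambda)}2,\qquad
\int_0^1|G|\le\mathbb E|f_\lambda-f|. \tag{1}
$$

**Forecasting** A forecaster knows the law of $X$ and receives $n$ independent labeled examples. For a class $\mathcal P$ of distributions, let $n(\mathcal P,\varepsilon)$ be the least $n$ for which some forecaster satisfies
$$
\sup_{P\in\mathcal P}\ \mathbb E\Big[|\hat\Delta-\Delta|+\int_0^1|\hat G-G|\Big]\le\varepsilon .
$$
With $\Sigma=\mathbb E XX^\top$, we study
$$
\mathcal P_{\rm op}(d)=\{P:\Sigma\preceq I\}\ \subset\ \mathcal P_{\rm tr}(d)=\{P:\operatorname{tr}\Sigma\le d\}.
$$
All asymptotics are in $d$.

**The cost of training** In both classes, stochastic gradient descent optimizes the objective to any fixed accuracy from $O(d)$ labels (Rakhlin et al., 2012). The suboptimality of $w$ equals $\frac\lambda2\|w-w_\lambda\|^2$ plus the expected Kullback–Leibler divergence between the two predictions. Evaluating the trained model on $O(d)$ further examples therefore forecasts $\Delta$ and $G$.

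Training also needs order $d$ labels. Take $f\equiv\frac12$, let $X$ be uniform on $\{\sqrt d\,e_i\}$, and give these points fixed labels chosen at random. Then $\Delta$ is a positive constant, while any classifier trained on $n$ labels gains at most $(n/d)\log2$ on average.

## 3 Theory: the label cost of a forecast

### 3.1 A vanishing fraction of the data determines first-order training

An *instance* consists of $N$ records with marks $\omega_1,\dots,\omega_N$ and a matrix $A\in\mathbb R^{N\times N}$ with $\|A\|_{\rm op}\le1$. In our application, a mark holds the label and the pre-trained output, and $A$ is a normalized Gram matrix.

**Definition 3.1** (Programs). A *program* of depth $0$ is a rule $u_i=F(\omega_i)$. A program of depth at most $l$ is a rule
$$
u_i=F\big(\omega_i,(Au^1)_i,\dots,(Au^k)_i\big),
$$
where $u^1,\dots,u^k$ have depth at most $l-1$. Each *local map* $F$ is bounded, and is Lipschitz in its real arguments uniformly in the mark. The rule does not depend on $N$ or on the instance.

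**Theorem 3.2** (Subsampling, A.2). *For every program $u$ and all $\beta,\delta>0$, there are a constant $C$ and an estimator $\hat u$ with the following properties. It selects each record independently with probability at most $\beta$, without looking at the instance. It reads only the selected marks and the entries of $A$ between selected records. On every instance,*
$$
\mathbb E\Big|\hat u-\frac1N\sum_iu_i\Big|\le\delta+\frac C{\sqrt N}.
$$

The proof allows different occurrences of $A$ to be different matrices of norm at most one, such as the averaging matrix $\mathbf 1\mathbf 1^\top/N$. It thus covers, for example, a fixed number of full-batch gradient steps on a head with one hidden $\tanh$ layer of fixed width.

Simply running the program on the subsample fails, because each $(Au)_i$ acquires noise of variance up to order $1/\beta$. Polynomial debiasing is also insufficient. The coordinates of $Au$ are bounded only in mean square, so the error of a polynomial approximation is uncontrolled.

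The proof uses the fact that *the pilot estimator is itself a program of the same depth*. The pilot has Gaussian tails around its own mean, so it can discard the records where that mean is large. By induction, the pilot can in turn be subsampled. This supplies as many inexpensive estimates of that same mean as a polynomial requires.

Call a pair $(\ell,\tau)$ of functions of $(z,\omega)$, with $z\in\mathbb R^K$, *regular* if:

- the loss $\ell$ is convex in $z$, with a 1-Lipschitz gradient of norm at most one;
- the metric $\tau$ is 1-Lipschitz in $z$, with $|\tau(0,\omega)|\le1$.

Up to scaling, this includes the $K$-class cross-entropy with arbitrary pre-trained logits.

**Corollary 3.3** (Extrapolation on a fixed dataset, A.3). *Fix a regular pair and $C_0,\beta,\delta>0$. For any dataset with $\frac1N\sum_ix_ix_i^\top\preceq C_0I$, let*
$$
\hat W=\arg\min_{W\in\mathbb R^{K\times d}}\ \frac1N\sum_i\ell(Wx_i,\omega_i)+\frac\lambda2\|W\|_F^2 .
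$$
*Then $\frac1N\sum_i\tau(\hat Wx_i,\omega_i)$ can be estimated with expected error $\delta+C/\sqrt N$ by reading each record with probability at most $\beta$. The constant $C$ does not depend on $N$, $d$ or the data.*

The marks can encode a train–test split. The test performance of a model trained on order $N$ labels can thus be forecast from $o(N)$ labels.

### 3.2 Bounded covariance: forecasting is cheaper than training

**Theorem 3.4** (Sublinear forecasts, A.3). *For every $\varepsilon>0$,*
$$
n(\mathcal P_{\rm op}(d),\varepsilon)=o(d).
$$
*The law of $X$ can be replaced by $O(d)$ unlabeled examples. No unlabeled data are needed if also $\sup_{\|a\|=1}\mathbb E|\langle a,X\rangle|^p\le B$ for some fixed $p>2$ and $B$. The same statements hold for estimating $\mathbb E\,\tau(W_\lambda X,\omega)$, where $(\ell,\tau)$ is any regular pair and $W_\lambda$ minimizes the penalized population loss.*

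The theorem gives no rate, and the constants in its proof grow very fast. The next result shows that any rate must be very slow.

### 3.3 The saving falls below every iterated logarithm

**Theorem 3.5** (Iterated-logarithm lower bound, A.4). *For every $k\ge1$ there is $\varepsilon_k>0$, depending only on $k$ and $\lambda$, such that for all large $d$,*
$$
n(\mathcal P_{\rm op}(d),\varepsilon_k)\ge d/\log^{(k)}d .
$$
*This holds for forecasting $\Delta$ alone or $G$ alone, and with $f\equiv\frac12$ calibrated.*

The construction passes the labels through a chain of feature blocks. Consecutive blocks are linked by a function orthogonal to all polynomials. Logistic regression carries a constant amount of signal across each link. For the forecaster, a fraction $a$ of the information about one block yields only a fraction $\exp(-a^{-\Omega(1)})$ about the next. Each link therefore costs one more logarithm.

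### 3.4 Bounded trace: forecasting is as costly as training

**Theorem 3.6** (Linear lower bound, A.5). *For every small $\delta>0$ there is $c>0$ such that the following holds for all large $d$. There are a law of $X$, with $\|X\|^2\le d$ and $\|\Sigma\|_{\rm op}\le(\log d)^{O(1)}$, and two priors on the law of $Y$ given $X$, such that:*

1. *$f\equiv\frac12$ is calibrated under both priors.*
2. *Under the first, $\Delta\ge\log2-O(\sqrt\delta)$ and $\int G\ge\frac18-O(\sqrt\delta)$.*
3. *Under the second, $\Delta+\int|G|=O(\sqrt\delta)$.*
4. *The two laws of $cd$ labeled examples are at total variation distance $o(1)$.*

*Consequently, $n(\mathcal P_{\rm tr}(d),\varepsilon)=\Theta(d)$ for every $\varepsilon\le1/20$.*

The values $\log2$ and $\frac18$ are those of a perfect classifier, so the two cases are almost as far apart as possible.

**Two regimes** When the covariance is bounded, a bounded number of gradient steps approximates fine-tuning, and Theorem 3.2 applies. A polylogarithmic operator norm already lets logistic regression enforce a computation of depth $\log\log d$. That depth is enough to recover a secret which a constant fraction of the labels does not reveal.

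## 4 Conclusion

For embeddings with bounded covariance, the gain of fine-tuning can be forecast from a vanishing fraction of the labels that fine-tuning needs. In the worst case this saving is too small to matter in practice, and under a norm bound alone it disappears. Diagnostics that succeed with far fewer labels must therefore rely on further structure in the data.

Two questions remain open. Do $d/\log^{(k)}d$ labels suffice for some $k$ depending on $\varepsilon$? Can the unlabeled data in Theorem 3.4 be dropped when only second moments are bounded?

# Appendix

## A Theoretical results

For $u,v\in\mathbb R^N$ we write $\langle u,v\rangle_N=\frac1N\sum_iu_iv_i$, and $\|u\|_N$ for the associated norm. Products and functions of vectors act coordinatewise. The map $\mathrm{clip}_T$ projects onto $[-T,T]$.

### A.1 Weighted polynomial approximation

The following is a form of Bernstein's classical theorem.

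**Lemma A.1.** *Let $F(y,z)$ be bounded, and Lipschitz in $z\in\mathbb R^k$ uniformly in $y$. For each $\delta>0$ there are finitely many points $a\in\mathbb R^k$ and polynomials $p_a$ such that*
$$
\Big|F(y,z)-\sum_aF(y,a)p_a(z)\Big|\le\delta e^{\|z\|_1}\qquad\text{for all }y,z .
$$

*Proof.* Interpolate $F$ on a fine grid in a large cube, as $\sum_aF(y,a)\prod_rH_{a_r}(z_r)$ with piecewise linear hat functions $H$. The error is small on the cube and at most $2\sup|F|$ outside it. It can thus be made at most $\frac\delta2e^{\|z\|_1}$.

It remains to approximate each hat function by a polynomial within $\delta'e^{|x|}$, for arbitrarily small $\delta'$. Suppose a finite signed measure $\mu$ annihilates every $x^je^{-|x|}$. The Fourier transform of $e^{-|x|}\mu$ is analytic in a strip and all its derivatives vanish at zero, so $\mu=0$. By the Hahn–Banach theorem, the functions $x^je^{-|x|}$ span a dense subspace of $C_0(\mathbb R)$. ∎

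### A.2 The subsampling theorem

Give each record a sequence $g_i=(g_{i1},g_{i2},\dots)$ of independent standard Gaussian *seeds*. We now let each local map also depend on finitely many coordinates of $g_i$, and require it to be jointly Lipschitz in these and its other real arguments.

Since $\|A\|_{\rm op}\le1$, induction on depth shows that every program satisfies
$$
\|u(g)-u(g')\|_2\le L_u\|g-g'\|_2 . \tag{2}
$$
Here $g$ lists the seeds used by all the records, and $L_u$ does not depend on $N$ or on the instance. In particular, each $(Au)_i$ is $L_u$-Lipschitz in the seeds. By Gaussian concentration, it is $L_u$-sub-Gaussian around its mean, also after conditioning on some of the seeds.

Call a program *$\beta$-sparse* if there is a set $S$ of seed values, of probability at most $\beta$, such that every local map in the program vanishes when $g_i\notin S$. Such a program can be evaluated from the records with $g_i\in S$ and the corresponding submatrix of $A$.

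For each $\beta>0$, fix a bounded Lipschitz function $\psi_\beta$ with $\mathbb E\psi_\beta(g)=1$ and $\mathbb P(\psi_\beta(g)\ne0)\le\beta$ for standard Gaussian $g$.

**Lemma A.2** (Sparsification preserves depth). *Let $u$ be a program of depth at most $l$, and let $\beta,\delta>0$. There is a $\beta$-sparse program $v$ of depth at most $l$, using the seeds of $u$ and some fresh seeds, such that*
$$
\|\mathbb E'v-u\|_N\le\delta
$$
*for every instance and every value of the seeds of $u$. Here $\mathbb E'$ averages over the fresh seeds.*

*Proof.* We use induction on $l$, for all programs and all $\beta,\delta$ at once. For $l=0$, multiply $u$ by $\psi_\beta$ of a fresh seed.

Now let $u=F(\omega,g,Au^1,\dots,Au^k)$. We suppress the arguments $\omega,g$. It suffices to reach error $O(\delta)$ with a constant depending only on $u$. Every choice below is independent of the instance, and each new object uses its own fresh seeds.

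*Step 1: the pilot.* By induction, there are $\frac\beta{3k}$-sparse programs $v^r$ of depth at most $l-1$ with $\|\mathbb E'v^r-u^r\|_N\le\delta$. Put
$$
h^r=Av^r,\qquad z^r=\mathbb E'h^r ,
$$
and collect the coordinates into vectors $h_i,z_i\in\mathbb R^k$. Then $\|F(z)-u\|_N=O(\delta)$.

*Step 2: the gate.* Let $\chi:\mathbb R^k\to[0,1]$ be Lipschitz, compactly supported and equal to one on the ball of radius $R$. Put $\pi_i=\mathbb E'\chi(h_i)$. For $R$ large, Markov's inequality gives
$$
\|1-\pi\|_N^2\le R^{-2}\sum_r\sup|v^r|^2\le\delta^2 .
$$
Because $h_i-z_i$ is sub-Gaussian and $\chi$ has compact support, there is a constant $B$ with
$$
\pi_i\le Be^{-2\|z_i\|_1}. \tag{3}
$$

Apply Lemma A.1 with accuracy $\delta/B$. It gives a polynomial $p$ in $z$ whose coefficients are bounded functions of $(\omega,g)$, Lipschitz in $g$. By (3), $\pi_i|p(z_i)-F(z_i)|\le\delta$. Hence
$$
\|\pi\,p(z)-u\|_N=O(\delta). \tag{4}
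$$

*Step 3: inexpensive estimates of the pilot's mean.* Put $\rho_i=1+\|z_i\|_1$. We claim that for every $r$ and all $\beta',\delta'>0$, there are a $\beta'$-sparse program $\tilde v$ of depth at most $l-1$ and a number $T$ with
$$
\big\|\big(\mathbb E'\,\mathrm{clip}_T(A\tilde v)-z^r\big)/\rho\big\|_N\le\delta' . \tag{5}
$$

Rename the fresh seeds of $v^r$. The result is a program of depth at most $l-1$, so the induction hypothesis applies to it. Let $\tilde v$ be its sparsification with parameters $\beta'$ and $\delta'/3$. Averaging over the renamed seeds as well, Jensen's inequality shows that $\tilde z=\mathbb E'A\tilde v$ satisfies $\|\tilde z-z^r\|_N\le\delta'/3$. Coordinatewise,
$$
\big|\mathbb E'\mathrm{clip}_T(A\tilde v)-\tilde z\big|
\le|\tilde z-z^r|+\big(|z^r|-\tfrac T2\big)_++\mathbb E'\big(|A\tilde v-\tilde z|-\tfrac T2\big)_+ .
$$
By (2), the last term tends to zero uniformly as $T\to\infty$. The middle term divided by $\rho$ is at most $2|z^r|/T$, whose norm is at most $2\sup|v^r|/T$. This proves (5) for large $T$.

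*Step 4: products.* Consider a monomial $z^{r_1}\cdots z^{r_j}$ of $p$. For $a=1,\dots,j$ in turn, apply (5) to $z^{r_a}$ with accuracy $\delta_a$. This gives $\tilde v_a$, $T_a$ and the mean $y_a=\mathbb E'\mathrm{clip}_{T_a}(A\tilde v_a)$. We have
$$
\prod_ay_a-\prod_az^{r_a}=\sum_a y_1\cdots y_{a-1}\,(y_a-z^{r_a})\,z^{r_{a+1}}\cdots z^{r_j}.
$$
Since $|y_a|\le T_a$ and $|z^r|\le\rho$,
$$
\Big\|\pi\Big(\prod_ay_a-\prod_az^{r_a}\Big)\Big\|_N\le\max_i(\pi_i\rho_i^j)\sum_aT_1\cdots T_{a-1}\delta_a .
$$
The maximum is bounded by a constant, by (3). We choose each $\delta_a$ after $T_1,\dots,T_{a-1}$, so the right side can be made as small as we wish. We choose the parameters $\beta'$ of all factors of all monomials to sum to at most $\beta/3$.

*Step 5: assembly.* With one more fresh seed $g^\circ$, define
$$
v=\psi_{\beta/3}(g^\circ)\,\chi(h)\sum_{\text{monomials of }p}(\text{coefficient})\prod_a\mathrm{clip}_{T_a}(A\tilde v_a).
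$$
Its local map is bounded and Lipschitz. Its subprograms are the $v^r$ and the $\tilde v_a$, so it has depth at most $l$. It is $\beta$-sparse by a union bound.

Given the seeds of $u$, the factors in each term are independent. Step 4 therefore gives $\|\mathbb E'v-\pi\,p(z)\|_N\le\delta$, and (4) completes the proof. ∎

*Proof of Theorem 3.2.* Take $v$ from Lemma A.2 and output $\hat u=\frac1N\sum_iv_i$. Its bias is at most $\delta$. By (2), it is $L_v/\sqrt N$-Lipschitz in the seeds, so its variance is at most $L_v^2/N$. ∎

### A.3 Forecasting under bounded covariance

*Proof of Corollary 3.3.* The optimality condition gives $\|\hat W\|_F\le\sqrt{C_0}/\lambda$. Gradient descent from zero with step $\eta=1/(C_0+\lambda)$ satisfies
$$
\|W_t-\hat W\|_F\le(1-\eta\lambda)^t\|\hat W\|_F .
$$
Replacing $\hat W$ by $W_t$ changes the target by at most $\sqrt{C_0}$ times this distance. A number of steps independent of the data therefore suffices.

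Put $A_{ij}=\langle x_i,x_j\rangle/(C_0N)$, so that $\|A\|_{\rm op}\le1$. Then $W_t=\frac1N\sum_j\alpha_j^tx_j^\top$, where $\alpha^0=0$ and
$$
\alpha_i^{t+1}=(1-\eta\lambda)\alpha_i^t-\eta\,\nabla\ell\big(C_0(A\alpha^t)_i,\omega_i\big).
$$
Each of the $K$ coordinates of $\alpha^t$ is a program. So is $u_i=\mathrm{clip}_T\,\tau(C_0(A\alpha^t)_i,\omega_i)$. The scores are bounded in mean square, so clipping changes the average by $O(1/T)$. Now apply Theorem 3.2. ∎

To pass to a population, we use two published results.

**Pietsch factorization** (see Tropp, 2009). If an $N\times d$ matrix $Z$ satisfies $\|Zw\|_1\le\Gamma\|w\|_2$ for all $w$, there are positive weights $\mu_i$ summing to one with $\sum_i(Zw)_i^2/\mu_i\le2\Gamma^2\|w\|_2^2$ for all $w$.

**Heavy-tailed sample covariance** (a consequence of Tikhomirov, 2018, Theorem 1). Let $Z\in\mathbb R^d$ be centered with identity covariance, and suppose $\sup_{\|a\|=1}\mathbb E|\langle a,Z\rangle|^p\le B$ with $p>2$. If $N\ge2d$ and $\|Z\|^2\le4N$, the sample covariance of $N$ copies has norm at most $C(p,B)$ with probability at least $1-1/d$.

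*Proof of Theorem 3.4.* We first estimate $\Theta=\mathbb E\,\tau(W_\lambda X,\omega)$ for a regular pair. As above, $\|W_\lambda\|_F\le1/\lambda$, so $|\Theta|\le1+1/\lambda$. We clip the estimate to this range, so events of small probability contribute little to its expected error.

*A virtual sample.* Fix a small $\eta>0$ and consider $N=Md$ independent records. Only a few of them will be labeled. For $M$ large in terms of $\eta$ and $\lambda$, the following hold with probability at least $1-\eta$:

(a) $\frac1N\sum_i|\langle w,X_i\rangle|\le2$ for all unit vectors $w$.

(b) $\frac1N\sum_{i\in I}|\langle w,X_i\rangle|\le3\sqrt\eta$ for all unit vectors $w$ and all $I$ with $|I|\le\eta N$.

(c) The gradient of the penalized empirical loss at $W_\lambda$ has norm at most $\sqrt\eta$, and the empirical mean of $\tau(W_\lambda X_i,\omega_i)$ is within $\sqrt\eta$ of $\Theta$.

For (a) and (b), consider the functions $(|\langle w,X\rangle|-T)_+$ with $\|w\|\le1$. By symmetrization and contraction, the largest excess of an empirical mean over its population mean has expectation at most $2\sqrt{d/N}$. The population means are at most $\min(1,1/T)$. Take $T=0$ for (a) and $T=\eta^{-1/2}$ for (b), and use Markov's inequality. For (c), the gradient is centered with second moment at most $d/N$, and the second claim follows from Chebyshev's inequality.

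*Cleaning.* We replace at most $\eta N$ of the $X_i$ by zero, so that the resulting $\tilde X_i$ satisfy $\frac1N\sum_i\tilde X_i\tilde X_i^\top\preceq C_0I$.

When all the features are available, apply Pietsch factorization with $\Gamma=2N$, which is valid by (a). Set to zero the records with $\mu_i>1/(\eta N)$. This gives $C_0=8/\eta$.

Under the $p$-th moment condition, use instead $\tilde X=X\mathbf 1_{\|X\|^2\le N}$, which looks at one record at a time. The expected fraction removed is at most $1/M$. Let
$$
Z=\epsilon\tilde X+(I-\mathbb E\tilde X\tilde X^\top)^{1/2}\zeta,
$$
where $\epsilon$ and the coordinates of $\zeta$ are independent random signs. Tikhomirov's bound applies to both $Z$ and $\zeta$. The triangle inequality then gives $C_0=C_0(p,B)$ with probability at least $1-2/d$.

*Comparison.* Let $\hat W$ be the minimizer on the cleaned data. By (b) and (c), the gradient of the cleaned objective at $W_\lambda$ has norm $O(\sqrt{K\eta})$. Strong convexity gives $\|\hat W-W_\lambda\|_F=O(\sqrt{K\eta}/\lambda)$. Using (a), (b) and (c) again,
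$$
\Big|\frac1N\sum_i\tau(\hat W\tilde X_i,\omega_i)-\Theta\Big|\le C(K,\lambda)\sqrt\eta .
$$

Given any $\gamma>0$, apply Corollary 3.3 with $\beta=\gamma/(2M)$. With probability $1-o(1)$ it reads at most $\gamma d$ records. They are selected independently of the data, so they can be supplied by an ordinary labeled sample. With the second cleaning rule, the other records need never be drawn. Since $\gamma$ is arbitrary, $o(d)$ labels suffice.

*The two gains.* Take $\omega=(s,Y)$. For $\Delta$, use the metric $\ell(s,Y)-\ell(s+z,Y)$. For $G$, let $r_t(x)=\min\{1,(x-t)_+/\varepsilon\}$ and use, after rescaling,
$$
\tau_t=\big(r_t(\sigma(s+z))-r_t(\sigma(s))\big)(Y-t).
$$
Then
$$
|\mathbb E\tau_t-G(t)|\le\mathbb P(t\le f_\lambda<t+\varepsilon)+\mathbb P(t\le f<t+\varepsilon),
$$
and the right side integrates over $t$ to at most $2\varepsilon$. The map $t\mapsto\mathbb E\tau_t$ is $(1+2/\varepsilon)$-Lipschitz. It is therefore enough to estimate it on a finite grid that does not depend on $d$. ∎

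### A.4 The iterated-logarithm lower bound

In both lower bounds $f\equiv\frac12$. We describe a law of $(X,Y)$ and then replace $(X,Y)$ by $(-X,1-Y)$ with probability $\frac12$. This last step makes $f$ calibrated, leaves the logistic objective unchanged and gives the forecaster no additional information. We leave it implicit.

Let $\kappa(z)=\log\cosh(z/2)$. A point with score $z$ and a fair-coin label has expected loss $\log2+\kappa(z)$.

**Hidden links** Let $\xi$ have density $\nu(t)\propto e^{-|t|^{1/4}}$, and write $\xi_R=\xi\mathbf 1_{|\xi|\le R}$. Call $h$ *hidden* if $|h|\le\frac12$ and $\mathbb E\,h(\xi)\xi^m=0$ for all integers $m\ge0$.

All moments of $\phi(t)=e^{-\sqrt{|t|}}\cos\sqrt{|t|}$ vanish. The odd ones vanish by symmetry. The moment of order $2m$ is proportional to $\operatorname{Re}(1-i)^{-(4m+2)}=0$. Hence, for all $\gamma>0$ and $t_0$, the function
$$
h(t)=a\,\phi(t/\gamma-t_0)/\nu(t) \tag{6}
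$$
is hidden when $|a|$ is small enough.

**Construction** Put $L=k+1$, $D=\lfloor d/(L+1)\rfloor$, $M=d^{1/100}$ and $\bar\xi=\xi_M$. Let $\theta\le1$ be a small constant depending only on $\nu$, with $\theta^2\mathbb E\xi^2\le1$. Its value is fixed in Lemma A.4.

Draw $b^0$ uniformly from $\{\pm1\}^D$. For $j=1,\dots,L$, draw independent pairs $(\xi^j_i,b^j_i)$, $i\le D$, where $\xi_i^j\sim\nu$ and $b_i^j$ is a sign with conditional mean $h_j(\xi_i^j)$. The $h_j$ are hidden functions, chosen below. With $\Gamma_j$ independent standard Gaussian $D\times D$ matrices, set
$$
v_j=b^{j-1}/\sqrt D,\qquad A_j=\theta\,\bar\xi^jv_j^\top+\Gamma_j,\qquad B_j=A_j/\sqrt D .
$$
Under hypothesis $H_1$, let $b^*=b^L$. Under $H_0$, let $b^*$ be an independent uniform sign vector.

The features have blocks $0,\dots,L$, each of size $D$. An example has type $j$ with probability $p_j\le1/(17(L+2))$, and a uniform index $i\le D$:

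| Type | Nonzero blocks of $X$ | Label |
|---|---|---|
| $0$ | $\sqrt D\,e_i$ in block $0$ | $(1+b^0_i)/2$ |
| $1\le j\le L$ | row $i$ of $A_j$ in block $j-1$, and $\sqrt D\,e_i$ in block $j$ | fair coin |
| $L+1$ | $b^*/\sqrt D$ in block $L$ | fair coin |

With the remaining probability, $X=0$ and the label is a fair coin.

With probability $1-o(1)$, every $\|B_j\|_{\rm op}\le4$. On this event $\Sigma\preceq17(\sum_jp_j)I\preceq I$. Conditioning on it changes all probabilities and bounded expectations by $o(1)$.

**Lemma A.3** (Fine-tuning follows the chain). *The $h_j$ and $p_j$ can be chosen independently of $d$ so that the expected minimum of the penalized log-loss is larger under $H_1$ than under $H_0$ by at least a constant $c_*>0$, for all large $d$.*

*Proof.* Write block $j$ of $w$ as $u_j/\sqrt D$, and define
$$
J_j=p_0\big\langle1,\log(1+e^{-b^0u_0})\big\rangle_D+\sum_{l=1}^jp_l\big\langle1,\kappa(B_lu_{l-1}+u_l)\big\rangle_D+\frac\lambda2\sum_{l=0}^j\|u_l\|_D^2 .
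$$
Its minimizer $u^{(j)}$ has norm at most $\sqrt{2/\lambda}$, by comparison with zero. We show by induction that, for some constants $c_j>0$,
$$
\langle u^{(j)}_j,b^j\rangle_D\ge c_j\quad\text{with probability }1-o(1). \tag{7}
$$
For $j=0$, the minimizer is a fixed positive multiple of $b^0$.

For the inductive step, put $u=u^{(j-1)}_{j-1}$, $m=\langle u,b^{j-1}\rangle_D$ and $\varsigma=\|u\|_D$. These are independent of $(\xi^j,b^j,\Gamma_j)$. Hence $B_ju=\theta m\bar\xi^j+\varsigma g$ with $g$ standard Gaussian. By the law of large numbers,
$$
\langle\kappa'(B_ju),b^j\rangle_D=\mathbb E_\xi[h_j(\xi)r(\xi)]+o_P(1),\qquad r(t)=\mathbb E_g\,\kappa'(\theta mt+\varsigma g).
$$

Take $h_j$ of the form (6), with $t_0$ such that $\int_{-t_0}^\infty\phi\ne0$. Then
$$
\mathbb E[h_jr]=a\gamma\int r(\gamma(x+t_0))\,\phi(x)\,dx .
$$
Since $\kappa'(\pm\infty)=\pm\frac12$ and $\int\phi=0$, the integral tends to $\int_{-t_0}^\infty\phi$ as $\gamma\to\infty$. The convergence is uniform over $m\ge c_{j-1}$ and $\varsigma\le\sqrt{2/\lambda}$. We can thus fix $\gamma$ and $a$ so that $\mathbb E[h_jr]\le-2c$ on this whole range, for some $c>0$.

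The gradient of $J_j$ at $(u^{(j-1)},0)$ has norm at most $3p_j$. So $u^{(j)}$ is within $3p_j/\lambda$ of that point. Stationarity in the last block gives
$$
u^{(j)}_j=-\frac{p_j}\lambda\,\kappa'\big(B_ju^{(j)}_{j-1}+u^{(j)}_j\big)=-\frac{p_j}\lambda\big(\kappa'(B_ju)+e\big),\qquad\|e\|_D=O(p_j/\lambda).
$$
For $p_j$ small, (7) follows with $c_j=p_jc/\lambda$.

Up to an additive constant, the full objective is $J_L+p_{L+1}\kappa(\langle b^*,u_L\rangle_D)$. Under $H_0$, we have $\langle b^*,u^{(L)}_L\rangle_D=o_P(1)$, so its minimum is $\min J_L+o_P(1)$. Under $H_1$, strong convexity and (7) show that, with probability $1-o(1)$, its minimum exceeds $\min J_L$ by at least
$$
\min_{x\ge0}\Big\{\tfrac\lambda2x^2+p_{L+1}\kappa\big((c_L-x)_+\big)\Big\}>0 .
$$
All these minima are bounded, so we can take expectations. ∎

**What the forecaster sees** The law of $X$ is determined by $A_1,\dots,A_L$ and $b^*$. The labeled sample reveals at most $n$ coordinates of $b^0$, at positions independent of everything else. By symmetry, we may reveal the first $n$ coordinates, denoted $O_0$. Define
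$$
O_j=(O_0,A_1,\dots,A_j),\qquad I_j=I(b^j;O_j),\qquad q_j=\max\big\{\sqrt{24I_{j-1}/D},\ d^{-1/50}\big\}.
$$
Then $I_0=n\log2$. The Kullback–Leibler divergence between the laws of $(O_L,b^*)$ under $H_1$ and $H_0$ is $I_L$.

Fix $j$ and a row $i$, and write $h=h_j$ and $v=v_j$. Let $\mathcal C$ consist of $O_{j-1}$, the other rows $x_{i'}$ of $A_j$, and their signs $b^j_{i'}$. Let $v'$ be a conditionally independent copy of $v$ given $\mathcal C$, and put $\rho=\langle v,v'\rangle$.

**Lemma A.4** (Small overlap). *For $\theta$ small enough and $d$ large, $\mathbb P(|\rho|>q_j)\le e^{-\sqrt d}$.*

*Proof.* Fix $q\in[q_j,1]$. Let $R=q^{-1/2}\le M$ and $\mathcal W=\{q\le|\rho|\le2q\}$. Let $\pi$ be the uniform law of $v$. Let $Q$ be the law of $\mathcal C$ in which $O_{j-1}$ has its true law, while the rows and signs are independent standard Gaussians and fair signs.

The true law of $(\mathcal C,v)$ has density $\Lambda=e^\iota\,\Pi_M$ with respect to $Q\otimes\pi$, where
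$$
\iota=\log\frac{\mathbb P(v\mid O_{j-1})}{\pi(v)},\qquad
\Pi_R(v)=\prod_{i'\ne i}\mathbb E_\xi\Big[(1+b^j_{i'}h(\xi))\,e^{\theta\xi_R\langle x_{i'},v\rangle-\theta^2\xi_R^2/2}\Big].
$$
We compare $\Lambda$ with $\Pi_R$. Below, $C_1$ depends only on $\nu$.

*Mean of the log-ratio.* We have $\mathbb E\iota=I_{j-1}$. By data processing, each row contributes a divergence of at most $\frac{\theta^2}2\mathbb E(\bar\xi-\xi_R)^2\le\theta^2q^2\mathbb E\xi^6$. Thus
$$
\mathbb E\log(\Lambda/\Pi_R)\le I_{j-1}+C_1\theta^2Dq^2 .
$$

*Concentration.* Flipping signs of columns of $A_1$ shows that the law of the log-ratio does not depend on $O_0$, so we condition on $O_0$. For $j=1$, $\iota$ is constant. For $j\ge2$, Bayes' rule gives $\iota=\log Z_1-\log Z_0$, where
$$
Z_a=\mathbb E'\Big[\prod_{r}\big(1+b_r^{j-1}h_{j-1}({\xi'}_r^{\,j-1})\big)^a\,
\exp\sum_{l<j}\Big(\theta\langle\bar\xi'^{\,l},A_lv_l'\rangle-\tfrac{\theta^2}2\|\bar\xi'^{\,l}\|^2\Big)\Big].
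$$
In this display, primes denote an independent copy of the latent variables given $O_0$.

Each of $\log Z_0$ and $\log Z_1$ is $O(M\sqrt d)$-Lipschitz in the Gaussian matrices. Changing one latent pair, or one unobserved coordinate of $b^0$, changes the logarithm of the integrand by $O(M^2)$ uniformly. The same two bounds hold for $\log\Pi_M$ and $\log\Pi_R$, because $\langle x_{i'},v\rangle$ is $\theta\bar\xi^j_{i'}$ plus an independent standard Gaussian.

By Gaussian concentration and McDiarmid's inequality, each of these four terms is within $d^{0.9}$ of its mean, except with probability $O(e^{-cd^{0.76}})$. Outside that event,
$$
\Lambda\le e^H\Pi_R,\qquad H=I_{j-1}+C_1\theta^2Dq^2+4d^{0.9}. \tag{8}
$$

*Second moment.* With $\xi,\xi'$ independent,
$$
\mathbb E_Q[\Pi_R(v)\Pi_R(v')]=\Big(\mathbb E\big[(1+h(\xi)h(\xi'))\,e^{\theta^2\rho\,\xi_R\xi_R'}\big]\Big)^{D-1}.
$$
On $\mathcal W$ the exponent $x$ satisfies $|x|\le2$, so $e^x\le1+x+2x^2$. We have $\mathbb Eh=\mathbb E\xi_R=0$. Since $\mathbb E[h\xi]=0$, we also have $|\mathbb E[h\xi_R]|\le\mathbb E\xi^2/R$. The displayed quantity is therefore at most $e^{C_1\theta^2Dq^2}$ on $\mathcal W$.

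*Conclusion.* Put $Z=\mathbb E_{v\sim\pi}\Lambda$. The triple $(\mathcal C,v,v')$ has density $\Lambda(v)\Lambda(v')/Z$ with respect to $Q\otimes\pi\otimes\pi$. Also $\mathbb P(Z<e^{-H})\le e^{-H}$. Apply (8) to both $(\mathcal C,v)$ and $(\mathcal C,v')$, which have the same law. Hoeffding's inequality gives $\pi^{\otimes2}(\mathcal W)\le2e^{-Dq^2/2}$, so
$$
\mathbb P(\mathcal W)\le e^{-H}+O(e^{-cd^{0.76}})+2\exp\big(3H+C_1\theta^2Dq^2-Dq^2/2\big).
$$
Choose $\theta$ with $64C_1\theta^2\le1$. As $q\ge q_j$, the last exponent is at most $-Dq^2/4$ for large $d$. Summing over the $O(\log d)$ values $q=2^rq_j\le1$ proves the lemma. ∎

**Lemma A.5** (Each link hides exponentially). *If $q_j\le1$, then $I_j\le CD\exp(-c\,q_j^{-1/8})$, with constants independent of $d$.*

*Proof.* The signs $b^j_i$ are independent and uniform. A sign with mean $\mu$ has divergence at most $|\mu|$ from a fair sign. The chain rule therefore gives
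$$
I_j\le\sum_iI(b_i^j;\mathcal C,x_i)\le\sum_i\mathbb E\big|\mathbb E[b_i^j\mid\mathcal C,x_i]\big| ,
$$
where $\mathcal C$ omits row $i$. Given $\mathcal C$, the $i$-th term is the $L^1$ norm of the signed density
$$
\mathbb E_{v\mid\mathcal C}\,\mathbb E_\xi\big[h(\xi)\,\mathcal N(\theta\bar\xi v,I)\big].
$$

Put $R=q_j^{-1/2}$. Replacing $\bar\xi$ by $\xi_R$ changes this norm by at most $\mathbb P(|\xi|>R)\le Ce^{-cR^{1/4}}$. After the replacement, Cauchy–Schwarz under $\mathcal N(0,I)$ bounds the squared norm by
$$
\mathbb E\Big[\sum_{m\ge1}\frac{(\theta^2\rho)^ma_m^2}{m!}\ \Big|\ \mathcal C\Big],\qquad a_m=\mathbb E[h(\xi)\xi_R^m].
$$

Always $|a_m|\le R^m$. Because $h$ is hidden, we also have $a_m=-\mathbb E[h(\xi)\xi^m\mathbf 1_{|\xi|>R}]$. For $m\le R^{1/4}/8$, the inequality $\log x\le4x^{1/4}$ gives $(|\xi|/R)^m\le e^{|\xi|^{1/4}/2}$. Hence $|a_m|/R^m\le Ce^{-R^{1/4}/4}$ for these $m$. The sum of $1/m!$ over the larger $m$ is at most $Ce^{-R^{1/4}/8}$.

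It follows that the series is at most $Ce^{-cR^{1/4}}$ when $|\rho|\le q_j=R^{-2}$. Otherwise it is at most $e^{R^2}\le e^{d^{1/50}}$. By Lemma A.4, the second case contributes at most $e^{-\sqrt d/2}$ in expectation. Jensen's inequality for the square root finishes the proof. ∎

*Proof of Theorem 3.5.* Suppose $n\le d/\log^{(k)}d$. Then $q_1=O((\log^{(k)}d)^{-1/2})$, and Lemma A.5 gives
$$
q_{j+1}\le\max\big\{C\exp(-c\,q_j^{-1/8}),\ d^{-1/50}\big\}.
$$
Thus $q_2$ is eventually smaller than every negative power of $\log^{(k)}d$, and each further step removes one logarithm. So $q_L=q_{k+1}$ is eventually smaller than every negative power of $\log d$. Lemma A.5 then gives $I_L\to0$. By Pinsker's inequality, the observations under $H_0$ and $H_1$ are at total variation distance $o(1)$.

It remains to pass from the penalized optimum to the gains. Let $V(\mu)$ be the minimum of the objective with penalty $\mu$, and let $\mathcal L(\mu)$ be the log-loss of the minimizer. The envelope theorem gives $\mathcal L=V-\mu V'$. Since $V$ is bounded,
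$$
V(\lambda)=\int_\lambda^\infty\mathcal L(\mu)\,\frac\lambda{\mu^2}\,d\mu .
$$
This is an average of $\mathcal L$. By Lemma A.3, there is a deterministic $\mu\ge\lambda$, possibly depending on $d$, at which the expected log-losses under the two hypotheses differ by at least $c_*$.

Multiply all features by $\sqrt{\lambda/\mu}\le1$. This preserves $\Sigma\preceq I$ and makes penalty $\lambda$ act as penalty $\mu$. Hence $|\mathbb E_{H_0}\Delta-\mathbb E_{H_1}\Delta|\ge c_*-o(1)$.

In the first identity of (1), the thresholds with $|\sigma^{-1}(t)|>T$ contribute at most
$$
\mathbb E\big(|\langle w_\lambda,X\rangle|-T\big)_+\le1/(\lambda^2T).
$$
Taking $T$ a large constant shows that $\int|\mathbb E_{H_0}G-\mathbb E_{H_1}G|$ is also bounded below by a positive constant.

A forecast can be clipped to the bounded range of its target. Its expectations under the two hypotheses then differ by $o(1)$. An expected error of at most $\varepsilon$ would force the corresponding gap to be at most $2\varepsilon+o(1)$. This is impossible for $\varepsilon=\varepsilon_k$ small enough. ∎

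### A.5 The linear lower bound

*Proof of Theorem 3.6.* Fix an integer $m$ with $2^{-m}\le\delta^2$. Constants $C$ and $c$ may depend on $\delta$ and $\lambda$.

**The code** Let $F_0=\mathbb F_2$, and $F_l=\mathbb F_2^{m+l}$ for $l\ge1$. Consider a tree of height $L=\lceil\log_2\log_2d\rceil+1$, with leaves at level $0$. A node at level $l\ge1$ has one child for each linear map $T:F_l\to F_{l-1}$. Let $k_l$ be its number of children and $N_l=k_1\cdots k_l$ its number of leaves. Then
$$
2^{l(l-1)}\le N_l\le2^{l(m+l)^2},\qquad\text{so}\quad N_L=d^{o(1)}.
$$
We use a forest of such trees with $D$ leaves in all, where $D\in[cd,2cd]$ is a multiple of $N_L$.

A node with symbol $s\in F_l$ picks a *pad* $a\in F_{l-1}$ and gives its child $T$ the symbol $a+Ts$. Leaf $j$ yields the sign $v_j=(-1)^{\text{symbol}}$. Under both priors, the pads are independent and uniform. Every root has symbol $0$ under the first prior, and a fixed nonzero symbol under the second.

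*Different roots give almost orthogonal leaves.* Take two labelings of one tree with different root symbols and arbitrary pads. If they differ at a node of level $l$, they agree on exactly a fraction $1/|F_{l-1}|$ of its children. So they agree on at most a fraction $\sum_{l\ge1}2^{-m-l}=2^{-m}$ of the level-1 nodes. Below every other level-1 node they agree on exactly half the leaves. Thus
$$
|\langle v,v'\rangle|\le2^{-m}N_L . \tag{9}
$$

*A small fraction of the leaves hides the roots.* Suppose each leaf is observed independently with probability at most $p$. Call a leaf *exposed* if it is observed. Call an internal node exposed if at least two of its children are exposed.

If a node is not exposed, the law of the observed leaves below it does not depend on its symbol. This follows by induction: the unexposed children reveal nothing about their symbols, and the symbol of any single child is uniform.

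The exposure probabilities satisfy $p_l\le(k_lp_{l-1})^2$. For a small enough constant $p$,
$$
2^{-L}\log_2p_L\le\log_2p+\sum_{l\ge1}2^{1-l}\log_2k_l\le-1 .
$$
Hence $p_L\le d^{-2}$, and with probability $1-o(1)$ no root is exposed.

**A linear relaxation** Give each internal node $x$ real variables $q_x(s,a)$. At a root, only $s=0$ is allowed. For a leaf $j$ that is child $T$ of $x$, set
$$
u_j(q)=\sum_{s,a}q_x(s,a)(-1)^{a+Ts}.
$$
For an internal node $x$ that is child $T$ of $y$, set
$$
e_{x,s}(q)=\sum_aq_x(s,a)-\sum_{(s',a'):\,a'+Ts'=s}q_y(s',a').
$$

The *constraints at $x$* are $q_x(s,a)\ge0$ and, if $x$ is not a root, $\pm e_{x,s}(q)\ge0$. Each has the form $\varphi(q)\ge0$ with $\varphi$ linear. A node of level $l$ has $C_l\le3\cdot4^{m+l}$ constraints. Writing $z_-=\max(-z,0)$, put
$$
\Phi_l=N_l\sum_{\varphi\text{ at level }l}\varphi(q)_-,\qquad\Phi=\sum_l\Phi_l,\qquad\mu_x=\sum_{s,a}q_x(s,a).
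$$
We claim that, under the second prior, every $q$ satisfies
$$
\langle v,u(q)\rangle\le2^{-m}N_1\sum_{x\text{ at level }1}|\mu_x|+3\Phi . \tag{10}
$$

Let $V_x(s)$ be the largest inner product with $v$, over the leaves below $x$, among labelings in which $x$ has symbol $s$. For an internal node, let $V_x(s,a)=\sum_TV_{xT}(a+Ts)$, where $xT$ denotes child $T$. Then $V_x(s,a)\le V_x(s)$, and both are at most $N_l$ in absolute value. Define
$$
\Psi_l=\sum_{x\text{ at level }l}\ \sum_{s,a}q_x(s,a)V_x(s,a),\qquad\text{so that}\quad\Psi_1=\langle v,u(q)\rangle .
$$
Replacing $V_x(s,a)$ by $V_x(s)$ lowers a term by at most $2N_l\,q_x(s,a)_-$. Replacing $\sum_aq_x(s,a)$ by the corresponding sum at the parent then changes the total by at most $N_l|e_{x,s}|$. This shows $\Psi_l\le\Psi_{l+1}+2\Phi_l$ for $l<L$. At the roots, (9) gives
$$
\Psi_L\le2^{-m}N_L\sum_{\text{roots}}|\mu_x|+2\Phi_L .
$$
Finally, $\mu_x-\mu_y=\sum_se_{x,s}$ for an internal child $x$ of $y$. Summing down the levels gives
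$$
N_L\sum_{\text{roots}}|\mu_x|\le N_1\sum_{\text{level }1}|\mu_x|+\Phi .
$$
These inequalities together prove (10).

**The logistic problem** The coordinates of $w$ are $r_lq_x(s,a)$, where $l$ is the level of $x$ and $r_l^2=\delta2^{-l}N_l/(\lambda D)$. A feature vector is specified by its score, which is a linear form in $w$.

- With probability $1-\delta$, pick a uniform leaf $j$. The score is $u_j(q)$ and the label is $(1+v_j)/2$.
- With probability $\delta2^{-l}$, for $1\le l\le L$, pick a uniform constraint $\varphi$ at level $l$. The score is $(2^{l+1}C_l/\delta)\,\varphi(q)$ and the label is $1$.
- Otherwise, $X=0$ and the label is a fair coin.

The law of $X$ does not depend on $v$.

The number of coordinates is at most $\sum_l4^{m+l}D/N_l=O(D)$. A leaf feature has squared norm $O(D)$. A level-$l$ constraint involves at most $C^l$ variables, so its feature has squared norm at most $C^lD/N_l=O(D)$. For $c$ small, the dimension and all squared norms are at most $d$.

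Among the level-$l$ constraints, a level-$l$ variable occurs at most three times and a level-$(l+1)$ variable at most $2k_{l+1}$ times. By Cauchy–Schwarz, these constraints contribute at most $C^l\|w\|^2$ to $\mathbb E\langle w,X\rangle^2$. The leaves contribute at most $C\|w\|^2$. Hence $\|\Sigma\|_{\rm op}\le C^L=(\log d)^{O(1)}$.

**First prior** Let $q$ be $\log(1/\delta)$ times the indicator of the true symbols and pads. All constraints hold, and $u=v\log(1/\delta)$. The penalized loss is at most
$$
\delta+\delta\log2+\tfrac\delta2\log^2(1/\delta)=O(\sqrt\delta).
$$
So the log-loss of $f_\lambda$ is $O(\sqrt\delta)$. Its Brier score is no larger, and (1) gives item 2.

**Second prior** A leaf has loss $\log2-v_ju_j/2+\kappa(u_j)$. Since $\log(1+e^{-z})\ge z_-$, the constraints contribute at least $2\Phi/D$ to the loss. This absorbs the term $3\Phi/(2D)$ arising from (10).

At level 1, Cauchy–Schwarz gives $|\mu_x|\le2^{m/2+1}\|q_x\|$. Keeping only the level-1 part of the penalty, the objective is at least
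$$
(1-\delta)\big(\log2+\langle1,\kappa(u)\rangle_D\big)+\frac{N_1}D\sum_{x\text{ at level }1}\Big(\frac\delta4\|q_x\|^2-\delta\|q_x\|\Big).
$$
The last term is at least $-\delta$. At $w_\lambda$ the objective is at most $\log2$, so $\langle1,\kappa(u)\rangle_D=O(\delta)$. By Jensen's inequality, $\langle1,|u|\rangle_D=O(\sqrt\delta)$.

It follows that $0\le\Delta\le\delta\log2+O(\sqrt\delta)$ and $\mathbb E|f_\lambda-f|=O(\sqrt\delta)$. With (1), this gives item 3.

**Indistinguishability** Draw a Poisson number of examples with mean $pD$. Each leaf is then observed independently with probability at most $p$, and the other examples carry no information about $v$. The laws under the two priors are therefore at total variation distance $o(1)$. Such a sample contains at least $pD/2$ examples with probability $1-o(1)$. This proves item 4, after reducing $c$.

For $\delta$ small, items 2–4 force an expected error above $1/20$ for each of the two gains. The matching $O(d)$ upper bound was given in Section 2.2. ∎
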